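\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}
\title{The Capacity of Distributed Attribute-Based Private Access Control with Nine or More Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), each of $N$ non-colluding servers verifies one $K$-valued attribute of a user and answers only from the records that carry the verified value. The user must obtain the record that matches all of its attributes and nothing else, and no server may learn the attributes it does not verify. Jafarpisheh~et~al.~achieved the rate $\frac{1}{2K}$ and left the capacity open. We prove that the capacity is \emph{exactly} $\frac{1}{2K-1}$ for all $N\geq 9$ and $K\geq 2$. The converse covers nonlinear schemes and does not use database secrecy. For $3\leq N\leq 8$, we determine the optimal download to within $\frac23$ of a record. For the heterogeneous system of Meel and Ulukus, with a central server and $D\geq 9$ dedicated servers, we determine the best rate at every load ratio to within a factor $1+\frac{1}{D(K-1)}$. Finally, if secrecy must hold against a user who sends arbitrary queries, we show that the DAPAC capacity is exactly $\frac{1}{N+2K-3}$ for $N\geq 9$.
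\end{abstract}

\section{Introduction}
Attribute-based encryption \cite{sahai} ties the right to read a record to the attributes of the reader. Its multi-authority form \cite{chase} spreads the verification of these attributes over several parties, so that no one party has to see them all. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac} asked what such a system costs when its guarantees are information theoretic. Their $(N,K)$ DAPAC system has one message for each of the $K^N$ attribute vectors. Server $n$ learns the $n$th attribute of the user and may use only the messages that agree with it. They gave a scheme of rate $\frac{1}{2K}$, where the rate is the message length divided by the total download.

Meel and Ulukus \cite{het} introduced the $(N,D,K)$ heterogeneous system, HetDAPAC. In it, $N-D$ attributes are public, the other $D$ are verified by dedicated servers, and a central server can use every message that agrees with the public attributes. They achieved the rate $\frac{1}{K+1}$, with most of the download falling on the central server. They then studied how the rate decreases as the load is balanced, and posed the optimal trade-off as a goal \cite{het,hetlong}. The results of \cite{dapac,het,hetlong} are achievable rates, and we know of no published converse for either system. It has thus been unclear whether the near doubling of the rate in \cite{het} is due to the central server or to a weakness of the DAPAC scheme.

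Both problems are relatives of private information retrieval (PIR) \cite{pir}, symmetric PIR \cite{gikm,spir}, and their versions with graph-based storage \cite{raviv,sadeh,graphspir}. The nearest privacy notion is that of local PIR \cite{local}, which hides the desired index only from servers that store it. The results of \cite{local} concern messages stored at two servers. Moreover, its user may contact any server, whereas here only the databases that contain the desired message can be reached.

\begin{example}\label{ex1}
Let $N=3$ and $K=2$, and let the user have the attribute vector $111$. Server 1 can use $W_{111},W_{112},W_{121},W_{122}$. In \cite{dapac}, servers 1 and 2 each send a masked random combination of one symbol of $W_{111}$ and one of $W_{112}$. The coefficients differ only at $W_{111}$, so the difference is a desired symbol. Server 1 must not learn that the second attribute is $1$, so it also sends a combination of $W_{121}$ and $W_{122}$, and server 2 sends a similar unused symbol. Each of the three pairs of servers thus spends $2K=4$ symbols on one desired symbol.
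\end{example}

We determine the DAPAC capacity for all $N\geq 9$ and all $K$. It equals $\frac{1}{2K-1}$, so the factor of almost two is a property of the problem. Our scheme places the servers on a cycle. Each server works with its two neighbors using a single set of coefficients, which makes one of its $2K$ symbols redundant.

Most of the work is in the converse. We restrict attention to the messages whose attributes take only $k$ values and let $k$ grow. We show, up to a boundary term, that each new value costs two more message lengths of download. This comes from adding two inequalities, obtained from two different sets of messages, whose intermediate terms cancel. The boundary term arises because there is only one message per attribute vector. It cannot be ignored in general: in the system of Example~\ref{ex1}, the capacity is $\frac{6}{17}>\frac13$. We remove it for $N\geq 9$ with seven further inequalities. The same argument gives an outer bound on the HetDAPAC trade-off. It also gives the exact cost, for $N\geq 9$, of protecting the database from a user who does not follow the protocol.

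\section{System Model}
We follow the formulation of \cite{het,hetlong} and write $[K]=\{1,\ldots,K\}$, with $K\geq2$. The public attributes are known to all servers, so we fix them and index the relevant messages by $x\in[K]^D$. The messages $W_x$ are independent and uniform on $\F_q^L$. We write $\cW$ for all of them and $W_X=(W_x)_{x\in X}$. Servers $1,\ldots,D$ are dedicated and server $D+1$ is central. An $(N,K)$ DAPAC system has $D=N$ and no central server. The servers do not collude, and they share randomness $\cS$ of any size. The user has private randomness $U$. The variables $\cW$, $\cS$ and $U$ are independent, and entropies are in $q$-ary units.

\subsubsection{Verification Phase} A user with attribute vector $v\in[K]^D$ proves $v_n$ to server $n$. This gives server $n$ the index set
\begin{align}
\cH_n=\{x\in[K]^D: x_n=v_n\},\qquad n\in[D].
\end{align}
The central server has $\cH_{D+1}=[K]^D$.

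\subsubsection{Message Retrieval Phase} The user sends server $n$ a query $Q_n$, computed from $(v,U)$. The server returns an answer $A_n$, which is a function of $Q_n$, $W_{\cH_n}$, $\cS$ and, if $n\le D$, of $v_n$. Let $A$ be the tuple of all answers. For every $v$ we require \emph{correctness} and \emph{database secrecy},
\begin{align}
H(W_v\mid A,U)&=0,\label{correct}\\
I\big((W_x)_{x\neq v};A,U\big)&=0.\label{secret}
\end{align}
We also require \emph{attribute privacy}: for $n\in[D]$, the distribution of $Q_n$ depends on $v$ only through $v_n$, and that of $Q_{D+1}$ does not depend on $v$.

Let $dL$ be the expected total download from the dedicated servers and $d_cL$ that from the central server, averaged over a uniform $v$. The converse uses only that the download from server $n$ is at least $H(A_n\mid Q_n)$, and our schemes have answers of fixed length. A pair $(d_c,d)$ is \emph{achievable} if it is a limit of pairs attained by schemes; answers may be padded. The \emph{rate} is $\frac{1}{d_c+d}$ and the \emph{load ratio} is $\ell=\frac{d}{Dd_c}$. The capacity $C(N,K)$ is the supremum of the rates of $(N,K)$ DAPAC schemes. For HetDAPAC, $R^*(\ell)$ is the largest rate of an achievable pair with load ratio $\ell$.

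Condition \eqref{secret} concerns a user who sends the prescribed queries. We call a DAPAC scheme \emph{robust} if, in addition, for every $v$ and \emph{every} fixed tuple of queries, the distribution of $A$ given $\cW$ depends only on $W_v$. The capacity of robust schemes is denoted by $C_{\rm rob}(N,K)$.

\section{Main Results}
Define
\begin{align}
\eta_D=\begin{cases}2/3,& D=3,\\ 1/D,& 4\leq D\leq 8,\\ 0,& D\geq 9.\end{cases}
\end{align}

\begin{theorem}\label{thm1}
For $N\geq 9$ and $K\geq 2$, the capacity of the $(N,K)$ DAPAC system is
\begin{align}
C(N,K)=\frac{1}{2K-1}.
\end{align}
For all $N\geq3$, we have $2K-1-\eta_N\leq \frac{1}{C(N,K)}\leq 2K-1$. Furthermore, $C(2,K)=\frac{1}{K+1}$ and $C(3,2)=\frac{6}{17}$.
\end{theorem}

The scheme is in Section~\ref{sec:cycle}, the converse is in Section~\ref{sec:conv}, and the last two values are derived in Section~\ref{sec:small}.

\begin{remark}
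The converse for $N\geq 9$ does not use \eqref{secret}, so database secrecy costs no download in this range. The two small cases show that the formula $\frac{1}{2K-1}$ needs some lower bound on $N$. We do not know whether $9$ is the least such bound. The exact capacity for $3\leq N\leq 8$ remains open, except for $(N,K)=(3,2)$.
\end{remark}

\begin{theorem}\label{thm2}
Consider an $(N,D,K)$ HetDAPAC system with $D\geq3$, and let $\kappa=1+\frac{1}{D(K-1)}$. Every achievable pair satisfies
\begin{align}
d\geq 1,\qquad 2d_c+d\geq 2K-1-\eta_D.\label{outer}
\end{align}
Every pair with $d_c\geq0$, $d\geq1$ and $\frac{2}{\kappa}d_c+d\geq 2K-1$ is achievable. Consequently, for $D\geq 9$ and every $\ell>0$, we have $\bar R(\ell)/\kappa\leq R^*(\ell)\leq \bar R(\ell)$, where
\begin{align}
\bar R(\ell)=\frac{1}{D\ell+1}\min\Big\{D\ell,\ \frac{D\ell+2}{2K-1}\Big\}.
\end{align}
\end{theorem}

The proof is in Sections~\ref{sec:star} and~\ref{sec:conv}.

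\begin{remark}
As $D\to\infty$, the achievable region tends to $\{d_c\geq 0,\ d\geq1,\ 2d_c+d\geq 2K-1\}$. In this limit, one symbol from the central server replaces exactly two from the dedicated servers, until $d$ reaches $1$. For $D\geq 9$, the second scheme of \cite{hetlong} has rate $\frac{D+1}{2KD}$ at $\ell=\frac{D-1}{D}$, which is $1-\frac{1}{2K}$ times $\bar R(\ell)$.
\end{remark}

\begin{theorem}\label{thm3}
For $N\geq 9$ and $K\geq2$, and also for $N\geq3$ and $K=2$,
\begin{align}
C_{\rm rob}(N,K)=\frac{1}{N+2K-3}.
\end{align}
For all $N\geq 3$, $N+2K-3-\eta_N\leq\frac{1}{C_{\rm rob}(N,K)}\leq N+2K-3$.
\end{theorem}

The proof is in Section~\ref{sec:rob}.

\begin{remark}
For $N\geq3$, neither the scheme of \cite{dapac} nor that of Section~\ref{sec:cycle} is robust. In both, two servers suffice to deliver part of $W_x$. A user who shares only those two attributes with $x$ can send them the queries prescribed for $x$. For $N\geq9$, Theorem~\ref{thm3} shows that closing this gap costs exactly $N-2$ additional message lengths. In particular, no robust scheme has a rate that is independent of $N$.
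\end{remark}

\section{Achievable Schemes}
We describe each scheme over a convenient field $\F$. This loses nothing. For every fixed value of the messages, our schemes decode exactly, and the view of the user has a distribution that depends only on $W_v$. We may therefore map $\F_q^L$ injectively into $\F^{L'}$, run the scheme on blocks with fresh randomness, and rewrite the answers over $\F_q$. The loss from rounding vanishes as $L\to\infty$.

\subsection{Motivating Example}
\begin{example}
Return to Example~\ref{ex1}, with $W_x\in\F^3$, and fix $\gamma\in\F\setminus\{0,1\}$. Server $n$ receives a nonzero vector $h^n_x$ for each of its four messages and forms $m^n_x=\langle h^n_x,W_x\rangle$. It adds these in the two ways shown in Table~\ref{tab1}. Both columns have the same total, so three symbols describe all four sums.

\begin{table}[htbp]
\centering
\caption{The sums at each server, before masking, for $v=111$.}
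\label{tab1}
\begin{tabular}{|c|c|c|}
\hline
Server & By the next attribute & By the previous attribute\\
\hline
1 & $m^1_{111}+m^1_{112}$ & $m^1_{111}+m^1_{121}$\\
  & $m^1_{121}+m^1_{122}$ & $m^1_{112}+m^1_{122}$\\
\hline
2 & $m^2_{111}+m^2_{211}$ & $m^2_{111}+m^2_{112}$\\
  & $m^2_{112}+m^2_{212}$ & $m^2_{211}+m^2_{212}$\\
\hline
3 & $m^3_{111}+m^3_{121}$ & $m^3_{111}+m^3_{211}$\\
  & $m^3_{211}+m^3_{221}$ & $m^3_{121}+m^3_{221}$\\
\hline
\end{tabular}
\end{table}

The user takes $h^1_{112}=h^2_{112}$, $h^2_{211}=h^3_{211}$ and $h^3_{121}=\gamma h^1_{121}$, and lets $h^1_v,h^2_v,h^3_v$ be a basis. It then obtains the inner products of $W_{111}$ with $h^1_v-h^2_v$, $h^2_v-h^3_v$ and $h^3_v-\gamma h^1_v$. These vectors are independent because $\gamma\neq1$. Nine downloaded symbols thus yield three desired ones.
\end{example}

\subsection{A DAPAC Scheme of Rate $\frac{1}{2K-1}$}\label{sec:cycle}
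Let $N\geq3$, $|\F|\geq3$ and $W_x\in\F^N$, and read server indices modulo $N$. Fix $\gamma\notin\{0,1\}$, and put $\gamma_N=\gamma$ and $\gamma_n=1$ for $1\le n<N$. The pairwise cancellation below is that of \cite{dapac}. A scalar outside $\{0,1\}$ is also used in \cite{raviv} to keep the desired message from cancelling.

\subsubsection{Query Construction} The user makes the following choices independently for the different $x$. For $x=v$, it draws a uniform ordered basis $(h^1_v,\ldots,h^N_v)$ of $\F^N$. For $x\neq v$, it draws a uniform nonzero $u_x\in\F^N$, lets $j$ be the first index with $x_j\neq v_j$, and sets $h^n_x=u_x$ for $n<j$ and $h^n_x=\gamma u_x$ for $n>j$. Then
\begin{align}
h^n_x=\gamma_nh^{n+1}_x\quad\text{for all } x\in(\cH_n\cap\cH_{n+1})\setminus\{v\}.\label{align}
\end{align}
Indeed, $j\notin\{n,n+1\}$ for such $x$. If $n<N$, both indices lie on the same side of $j$, and if $n=N$, then $1<j<N$. The query $Q_n=(h^n_x)_{x\in\cH_n}$ consists of independent uniform nonzero vectors, so attribute privacy holds.

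\subsubsection{Answer Generation} For $k\in[K]$, server $n$ computes
\begin{align}
Y^{\pm}_{n,k}=\sum_{x\in\cH_n:\ x_{n\pm1}=k}\langle h^n_x,W_x\rangle.
\end{align}
The resulting vector $Y_n$ lies in the space
\begin{align}
\cY=\Big\{(y^+,y^-)\in\F^K\times\F^K:\sum_ky^+_k=\sum_ky^-_k\Big\},
\end{align}
which has dimension $2K-1$. The servers share an array $s_n(i,j)$, $n\in[N]$, $i,j\in[K]$, drawn uniformly from the solutions of
\begin{align}
\gamma_n\sum_k s_n(i,k)=\sum_k s_{n-1}(k,i),\quad n\in[N],\ i\in[K].\label{flow}
\end{align}
Server $n$ forms the mask $Z_n$ with $Z^+_{n,k}=\gamma_ns_n(v_n,k)$ and $Z^-_{n,k}=s_{n-1}(k,v_n)$. By \eqref{flow}, $Z_n\in\cY$. The answer is $A_n=Y_n+Z_n\in\cY$, which takes $2K-1$ symbols.

\subsubsection{Decoding} Define $P:\cY^N\to\F^N$ by
\begin{align}
P(y)_n=y^+_{n,v_{n+1}}-\gamma_n\,y^-_{n+1,v_n}.
\end{align}
Then $P(Z)=0$, and \eqref{align} gives
\begin{align}
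P(A)_n=P(Y)_n=\langle h^n_v-\gamma_nh^{n+1}_v,W_v\rangle.
\end{align}
A linear relation among the vectors $h^n_v-\gamma_nh^{n+1}_v$ has coefficients with $\lambda_{n+1}=\gamma_n\lambda_n$ for all $n$. Hence $\lambda_1=\gamma\lambda_1$, and all coefficients vanish. The user therefore recovers the $N$ symbols of $W_v$ from $N(2K-1)$ downloaded symbols.

\subsubsection{Database Secrecy} We show that $Z$ is uniform on $\ker P$. Then $A$ is uniform on the coset determined by $P(Y)$, and \eqref{secret} follows. Since $Z$ is linear in $s$, it suffices to show that every $y\in\ker P$ occurs.

Set $s_n(v_n,k)=y^+_{n,k}/\gamma_n$ and $s_n(k,v_{n+1})=y^-_{n+1,k}$. These assignments agree at $(v_n,v_{n+1})$ because $P(y)=0$. They satisfy \eqref{flow} for $i=v_n$ because $y_n\in\cY$. Next, choose $K-1$ vectors $w\in[K]^N$ whose $n$th coordinates run through $[K]\setminus\{v_n\}$, for every $n$. Set all unassigned entries to zero except the entries $z_n=s_n(w_n,w_{n+1})$. For each $w$, the equations \eqref{flow} with $i=w_n$ prescribe the $N$ values $\gamma_nz_n-z_{n-1}$. This square system is nonsingular because $\gamma\neq1$, and different $w$ involve different unknowns. Thus all of \eqref{flow} can be satisfied.

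\subsection{Achievability in Theorem~\ref{thm2}}\label{sec:star}
The scheme above, with an idle central server, achieves $(d_c,d)=(0,2K-1)$. For the other end of the trade-off, we modify the first scheme of \cite{het} so that all the sums at the central server use the same coefficients.

Let $W_x\in\F^D$. The user sends independent uniform vectors $u_x\in\F^D$, $x\in[K]^D$, to the central server. Server $n$ receives $(u_x)_{x\in\cH_n}$, with $1$ added to the $n$th entry of $u_v$. Every query is uniform. The servers share a uniform $D\times K$ array $s$ whose row sums are all equal. The central server returns
\begin{align}
\sum_{x:\,x_n=k}\langle u_x,W_x\rangle+s_{n,k},\qquad n\in[D],\ k\in[K].\label{central}
\end{align}
This array also has equal row sums. It therefore takes $D(K-1)+1$ symbols, and it is uniform whatever the messages are. Server $n$ returns the sum over $\cH_n$ with its own coefficients, plus $s_{n,v_n}$. This is entry $(n,v_n)$ of \eqref{central} plus the $n$th symbol of $W_v$. Correctness and secrecy follow, and $(d_c,d)=(\kappa(K-1),1)$ is achieved.

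Both points lie on the line $\frac2\kappa d_c+d=2K-1$, so time-sharing and padding give the inner region of Theorem~\ref{thm2}. For $D\geq9$, substituting $d=D\ell d_c$ in \eqref{outer} gives $R^*(\ell)\leq\bar R(\ell)$. Multiplying any pair that satisfies \eqref{outer} by $\kappa$ moves it into the inner region without changing $\ell$. This gives $R^*(\ell)\geq\bar R(\ell)/\kappa$.

\section{Converse}\label{sec:conv}
We treat both systems at once. For DAPAC, all terms of the central server are zero. Put $m=D-1$.

\subsection{An Inequality for Every Set of Messages}
Call $\cH=\{x:x_n=i\}$ a \emph{slice}. For $X\subseteq[K]^D$, let
\begin{align}
a_{\cH}(X)=H(A_n\mid Q_n,\cS,W_{X^c})
\end{align}
for a user with $v\in\cH$. By attribute privacy, this does not depend on the choice of $v\in\cH$. It depends on $X$ only through $X\cap\cH$, and it is unchanged if we also condition on $U$. The function $a_\cH$ is nondecreasing, and $a_\cH(\emptyset)=0$. It is also submodular, since it equals $H(A_n,W_{X^c}\mid Q_n,\cS)-|X^c|L$.

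Let $\Gamma$ be the group that permutes the coordinates of $[K]^D$ and the values in each coordinate. It acts transitively on the slices. With $\cH_0=\{1\}\times[K]^m$ and $T\subseteq[K]^m$, define
\begin{align}
a(T)&=\frac{1}{|\Gamma|}\sum_{g\in\Gamma}a_{g\cH_0}\big(g(\{1\}\times T)\big),\\
c(X)&=\frac{1}{|\Gamma|}\sum_{g\in\Gamma}H(A_{D+1}\mid Q_{D+1},\cS,W_{(gX)^c}).
\end{align}
Both functions are nondecreasing and submodular, vanish on $\emptyset$, and are invariant under permutations of coordinates and of values. Write
\begin{align}
\alpha_k=a([k]^m),\qquad c_k=c([k]^D),\qquad c_0=0.
\end{align}
Then $D\alpha_K\leq dL$ and $c_K\leq d_cL$.

In the rest of this section, $v=(1,\ldots,1)$, so that $\cH_n=\{x:x_n=1\}$. Let $v\in X\subseteq[K]^D$. For $n\in[D]$, let $X_n\subseteq[K]^m$ be $X\cap\cH_n$ with coordinate $n$ deleted. Let $X_n^\circ\subseteq X_n$ be obtained in the same way from
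\begin{align}
\begin{cases}(X\cap\cH_1)\setminus\{v\},& n=1,\\ (X\cap\cH_n)\setminus(\cH_1\cup\cdots\cup\cH_{n-1}),& n\geq2.\end{cases}
\end{align}
Finally, let $X^\circ=X\setminus(\cH_1\cup\cdots\cup\cH_D)$. The next lemma uses the standard device of ordering the servers and conditioning on what the earlier ones store; see \cite{sadeh}.

\begin{lemma}\label{lem1}
For every $X\ni v$,
\begin{align}
L\leq\sum_{n=1}^D\big[a(X_n)-a(X_n^\circ)\big]+c(X)-c(X^\circ).\label{cut}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $G=(U,\cS,W_{X^c})$. By \eqref{correct},
\begin{align}
L&=\sum_n I(W_v;A_n\mid A_{<n},G)\nonumber\\
&\leq\sum_n\big[H(A_n\mid G)-H(A_n\mid W_v,A_{<n},G)\big].
\end{align}
The term $n=1$ is $a_{\cH_1}(X)-a_{\cH_1}(X\setminus\{v\})$. For $n\geq2$, the pair $(W_v,A_{<n})$ is a function of $G$ and the messages in $\cH_1\cup\cdots\cup\cH_{n-1}$. For $2\leq n\leq D$, the $n$th term is therefore at most $a_{\cH_n}(X)-a_{\cH_n}(X\setminus(\cH_1\cup\cdots\cup\cH_{n-1}))$. The central term is bounded in the same way. Now apply this argument to the user $gv$ and the set $gX$, with the dedicated servers in the order $g\cH_1,\ldots,g\cH_D$, and average over $g\in\Gamma$.
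\end{IEEEproof}

We call $a(X_n)-a(X_n^\circ)$ the \emph{term of server $n$}. Put
\begin{align}
L_k=L-(c_k-c_{k-1}),\qquad k\in[K].
\end{align}
The choice $X=\{v\}$ gives
\begin{align}
L_1\leq D\alpha_1.\label{base}
\end{align}
If $k\geq 2$ and $\{2,\ldots,k\}^D\subseteq X\subseteq[k]^D$, then $c(X)-c(X^\circ)\leq c_k-c_{k-1}$. For such $X$, the terms of the dedicated servers add up to at least $L_k$.

\subsection{Adding One Attribute Value}
Let $\epsilon_k$ be the decrease in $a$ when one point is removed from $[k]^m$. By symmetry, the choice of the point does not matter, and $\epsilon_1=\alpha_1$. By submodularity, removing $j$ points decreases $a$ by at least $j\epsilon_k$.

\begin{lemma}\label{lem2}
For $D\geq4$ and $2\leq k\leq K$,
\begin{align}
(D\alpha_k-\epsilon_k)-(D\alpha_{k-1}-\epsilon_{k-1})\geq 2L_k.\label{step}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\beta_k(j)=a([k]^j\times[k-1]^{m-j})$, so that $\beta_k(0)=\alpha_{k-1}$ and $\beta_k(m)=\alpha_k$.

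First take $X=[k]^D$. The term of server 1 is $\epsilon_k$. For $n\geq2$, we have $X_n=[k]^m$ and $X_n^\circ=\{2,\ldots,k\}^{n-1}\times[k]^{D-n}$. Hence
\begin{align}
L_k\leq\epsilon_k+\sum_{j=0}^m\big[\alpha_k-\beta_k(j)\big].\label{upper}
\end{align}

Next take the staircase $X=B_1\cup\cdots\cup B_{D+1}$, where $B_{D+1}=\{2,\ldots,k\}^D$ and
\begin{align}
B_n=\{2,\ldots,k\}^{n-1}\times\{1\}\times[k-1]^{D-n},\quad n\in[D].\label{stair}
\end{align}
Only $B_1,\ldots,B_n$ meet $\cH_n$. Thus $X_1=[k-1]^m$, and the term of server 1 is $\epsilon_{k-1}$. For $n\geq2$,
\begin{align}
X_n&\subseteq[k]^{n-1}\times[k-1]^{D-n},\\
X_n^\circ&=\{2,\ldots,k\}^{n-1}\times[k-1]^{D-n},
\end{align}
so the term of server $n$ is at most $\beta_k(n-1)-\alpha_{k-1}$. Moreover, $X_D$ omits the points of $[k]^m$ whose first coordinate is $1$ and which have some coordinate equal to $k$. There are $\nu=k^{m-1}-(k-1)^{m-1}$ of these. Hence
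\begin{align}
L_k\leq\epsilon_{k-1}+\sum_{j=0}^m\big[\beta_k(j)-\alpha_{k-1}\big]-\nu\epsilon_k.\label{lower}
\end{align}
When we add \eqref{upper} and \eqref{lower}, every $\beta_k(j)$ cancels, leaving
\begin{align}
2L_k\leq D(\alpha_k-\alpha_{k-1})+\epsilon_{k-1}-(\nu-1)\epsilon_k.\label{sum}
\end{align}
For $D\geq4$ we have $\nu\geq3$, and \eqref{step} follows.
\end{IEEEproof}

The proof shows that \eqref{upper} holds for all $D\geq2$, and that \eqref{lower} and \eqref{sum} hold for all $D\geq3$.

\subsection{Removing the Boundary Term}
Summing \eqref{step} over $k$ leaves a loss of $\epsilon_1=\alpha_1$ from the step $k=2$. We now remove this loss.

\begin{lemma}\label{lem3}
For $D\geq9$, $\ D\alpha_2-\epsilon_2\geq D\alpha_1+2L_2$.
\end{lemma}

\begin{IEEEproof}
A \emph{$j$-cube} is a $j$-dimensional subcube of $[2]^m$. Let $\psi_j=\beta_2(j)-\alpha_1$ be its $a$-value minus that of a point, and let $\Psi=\sum_{j=0}^m\psi_j$. Let $\delta_j$ be the decrease in $a$ when one vertex is removed from a $j$-cube, so that $\delta_m=\epsilon_2$. For $k=2$, \eqref{upper} reads $L_2\leq\delta_m+D(\alpha_2-\alpha_1)-\Psi$. It therefore suffices to prove
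\begin{align}
\Psi-L_2\geq2\delta_m.\label{goal}
\end{align}

Build a $j$-cube from one of its facets by adding first one new vertex and then the other $2^{j-1}-1$. Let $\mu_j$ and $r_j$ be the two increases in $a$. Then $\psi_j-\psi_{j-1}=\mu_j+r_j$ and $r_1=0$. By symmetry and submodularity, the sequences $\mu_j$ and $\delta_j$ are nonincreasing, and
\begin{align}
r_j\geq(2^{j-1}-1)\,\delta_j\geq0.\label{rdelta}
\end{align}

Let $p_i\in[2]^D$ have $2$ in its first $i$ coordinates and $1$ in the others. For $3\leq t\leq9$, apply Lemma~\ref{lem1} to a cube with a path attached,
\begin{align}
X=\big([2]^t\times\{1\}^{D-t}\big)\cup\{p_{t+1},\ldots,p_D\}.
\end{align}
This set contains $v$ and $p_D=(2,\ldots,2)$. The terms of the dedicated servers are as follows.
\begin{itemize}
\item For $n=1$, $X_1$ is a $(t-1)$-cube, and the term is $\delta_{t-1}$.
\item For $2\leq n\leq t$, $X_n$ is a $(t-1)$-cube and $X_n^\circ$ is a $(t-n)$-cube. The term is $\psi_{t-1}-\psi_{t-n}$.
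\item For $n=j+1$ with $t\leq j\leq m$, $X_n^\circ$ is the single point that comes from $p_j$. If $j=t$, then $X_n$ is a $t$-cube, and the term is $\psi_t$. If $j>t$, then $X_n$ lies in the $j$-cube on the first $j$ coordinates, and only the point from $p_j$ is outside the facet $x_j=1$. The term is then at most $\psi_j-r_j$.
\end{itemize}
These terms add up to at least $L_2$. Subtracting their sum from $\Psi$ gives
\begin{align}
\Psi-L_2\geq2\sum_{j=0}^{t-1}\psi_j-t\psi_{t-1}-\delta_{t-1}+\sum_{i=t+1}^mr_i.
\end{align}
The first two terms on the right equal $\sum_{i=1}^{t-1}(t-2i)(\mu_i+r_i)$. Pairing $i$ with $t-i$ shows that $\sum_{i=1}^{t-1}(t-2i)\mu_i\geq0$, since $\mu_i$ is nonincreasing. Therefore
\begin{align}
\Psi-L_2\geq\sum_{i=2}^{t-1}(t-2i)\,r_i+\sum_{i=t+1}^mr_i-\delta_{t-1}.\label{family}
\end{align}

\begin{table}[htbp]
\centering
\caption{Coefficients of $r_2,\ldots,r_8$ in \eqref{family}.}
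\label{tab2}
\begin{tabular}{|c|c|rrrrrrr|}
\hline
$t$ & Weight & $r_2$ & $r_3$ & $r_4$ & $r_5$ & $r_6$ & $r_7$ & $r_8$\\
\hline
3 & 10 & $-1$ & 0 & 1 & 1 & 1 & 1 & 1\\
4 & 3 & 0 & $-2$ & 0 & 1 & 1 & 1 & 1\\
5 & 2 & 1 & $-1$ & $-3$ & 0 & 1 & 1 & 1\\
6 & 1 & 2 & 0 & $-2$ & $-4$ & 0 & 1 & 1\\
7 & 1 & 3 & 1 & $-1$ & $-3$ & $-5$ & 0 & 1\\
8 & 1 & 4 & 2 & 0 & $-2$ & $-4$ & $-6$ & 0\\
9 & 2 & 5 & 3 & 1 & $-1$ & $-3$ & $-5$ & $-7$\\
\hline
\multicolumn{2}{|c|}{Weighted sum} & 11 & 1 & 3 & 2 & 0 & 0 & 3\\
\hline
\end{tabular}
\end{table}

Add the seven inequalities \eqref{family} with the weights in Table~\ref{tab2}, which total $20$. Drop the terms $r_i$ with $i\geq9$, whose coefficients are nonnegative. Using \eqref{rdelta} and the monotonicity of $\delta_j$, we obtain
\begin{align}
20(\Psi-L_2)&\geq11r_2+r_3+3r_4+2r_5+3r_8-10\delta_2\nonumber\\
&\quad-3\delta_3-2\delta_4-\delta_5-\delta_6-\delta_7-2\delta_8\nonumber\\
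&\geq\delta_2+19\delta_4+29\delta_5-\delta_6-\delta_7+379\delta_8\nonumber\\
&\geq379\delta_8\geq40\delta_m.
\end{align}
This proves \eqref{goal}.
\end{IEEEproof}

\subsection{Completing the Converse}
\begin{lemma}\label{lem4}
For $D\geq3$ and $k\in[K]$,
\begin{align}
D\alpha_k+2c_k\geq(2k-1-\eta_D)L.\label{final}
\end{align}
\end{lemma}

\begin{IEEEproof}
We first show that
\begin{align}
D\alpha_k\geq(1-\eta_D)D\alpha_1+2\sum_{j=2}^kL_j.\label{tele}
\end{align}
This is clear for $k=1$. For $4\leq D\leq8$, it is the sum of the inequalities \eqref{step}. For $D\geq9$, use Lemma~\ref{lem3} for the first step and \eqref{step} for the others.

Now let $D=3$, so that $\nu=1$. For $k=2$, \eqref{sum} gives $2L_2\leq3(\alpha_2-\alpha_1)+\alpha_1$. For $k\geq2$, let $\epsilon_k'$ be the further decrease in $a$ when a second point, in the same row or column as the first, is removed from $[k]^2$. For $k\geq3$, delete the point $(1,2,1)$ from the staircase \eqref{stair}. The term of server 1 becomes $\epsilon'_{k-1}$, and that of server 2 is unchanged. Also, $X_3=[k]^2\setminus\{(1,2),(1,k)\}$ has value $\alpha_k-\epsilon_k-\epsilon_k'$. Adding the resulting inequality to \eqref{upper} gives
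\begin{align}
2L_k\leq3(\alpha_k-\alpha_{k-1})+\epsilon'_{k-1}-\epsilon'_k.
\end{align}
Summing over $k$ and using $\epsilon'_2\leq\alpha_1$ gives \eqref{tele} with $\eta_3=\frac23$.

Finally, \eqref{base} and \eqref{tele} give
\begin{align}
D\alpha_k\geq(1-\eta_D)(L-c_1)+2(k-1)L-2(c_k-c_1).
\end{align}
The coefficient of $c_1$ is positive, so \eqref{final} follows.
\end{IEEEproof}

Taking $k=K$ gives $2d_c+d\geq2K-1-\eta_D$. With $d_c=0$, this is the converse in Theorem~\ref{thm1} for $N\geq3$. Database secrecy has not been used so far.

It remains to show that $d\geq1$. Let $D\geq2$. As in symmetric PIR \cite{spir}, a single answer reveals nothing about the desired message:
\begin{align}
I(W_v;A_n\mid U)=I(W_v;A_n\mid Q_n)=0.\label{single}
\end{align}
Indeed, choose $v'\in\cH_n\setminus\{v\}$. By attribute privacy, $(Q_n,A_n,\cW)$ has the same distribution for the users $v$ and $v'$, and \eqref{secret} for $v'$ protects $W_v$. Applying \eqref{single} to the central server gives
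\begin{align}
L=I(W_v;A_1,\ldots,A_D\mid A_{D+1},U)\leq\sum_{n=1}^DH(A_n\mid Q_n).
\end{align}
The same holds for every user, so $d\geq1$. This completes the proof of Theorem~\ref{thm2}.

\section{Secrecy Against Arbitrary Queries}\label{sec:rob}
We now prove Theorem~\ref{thm3}. Here $D=N\geq3$, and there is no central server.

\subsection{Converse}
Fix $v$, $n$ and the value of $U$, and let $A_{-n}$ denote the answers of all servers except $n$. Let $v'$ differ from $v$ only in coordinate $n$. A user with attribute vector $v'$ can send the same queries to these $N-1$ servers and receive the same answers. By robustness, the distribution of $A_{-n}$ given $\cW$ is a function of $W_v$ alone and also of $W_{v'}$ alone. It is therefore constant, and $I(W_v;A_{-n}\mid U)=0$. Hence
\begin{align}
L&=I(W_v;A_n\mid A_{-n},U)\nonumber\\
&\leq H(A_n\mid Q_n)-H\big(A_n\mid U,\cS,W_{\bigcup_{i\neq n}\cH_i}\big).
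\end{align}
The messages of server $n$ that are not conditioned on form a box with all sides $K-1$. Averaging over $v$ and summing over $n$ gives $dL\geq NL+N\alpha_{K-1}$. By Lemma~\ref{lem4}, $d\geq N+2K-3-\eta_N$. For $K=2$, \eqref{base} gives $d\geq N+1$ with no loss.

\subsection{Achievable Scheme}
We extend the scheme of Section~\ref{sec:cycle} so that any single server can randomize the whole decoded vector. The servers then do so whenever the queries are inconsistent. Conditioning disclosure on a secret-shared proof that the queries are valid is an idea of Gertner~et~al.~\cite{gikm}, and the test below uses the polynomial sharing of \cite{shamir,bgw}. The point here is that the test needs no download of its own. Let $|\F|\geq4$, and let the characteristic of $\F$ divide $K$.

\subsubsection{Enlarged Answers} Give the answer of server $n$ one extra coordinate for each $j\in[N]\setminus\{n-1,n\}$. Let $\tilde P$ be the map $P$, with each extra coordinate labeled $j$ added to the $j$th output. For $z\in\F^N$, let $\iota_n(z)$ be the answer of server $n$ with
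\begin{align}
y^+_k=z_n,\qquad y^-_k=-z_{n-1}/\gamma_{n-1},\qquad k\in[K],
\end{align}
and with extra coordinates $z_j$. Since $K=0$ in $\F$, we have $(y^+,y^-)\in\cY$. The contribution of $\iota_n(z)$ to $\tilde P$ is exactly $z$, whatever $v$ is.

The servers share $\zeta_1,\ldots,\zeta_N\in\F^N$, uniform subject to $\sum_n\zeta_n=0$. The masks $\tilde Z_n=(Z_n,0)+\iota_n(\zeta_n)$ are jointly uniform on $\ker\tilde P$. To see this, note first that they lie in $\ker\tilde P$. Given any element of $\ker \tilde P$, choose the $\zeta_n$ to match its extra coordinates. For each $j$, the $j$th entries of $\zeta_j$ and $\zeta_{j+1}$ are still free, so the sum can be made zero. What remains is an element of $\ker P$, and $Z$ attains every such element.

\subsubsection{Query Construction} Let $\chi_{n,k}$ be $1$ if $v_n=k$ and $0$ otherwise, and put $h^n_x=0$ for $x\notin\cH_n$. Server $n$ knows the block $\omega_n=((\chi_{n,k})_k,(h^n_x)_x)$, whatever vectors the user has sent. The coefficient vector of $W_x$ in $P(Y)_n$ is
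\begin{align}
b_{n,x}=\chi_{n+1,x_{n+1}}h^n_x-\gamma_n\chi_{n,x_n}h^{n+1}_x.\label{quad1}
\end{align}
Thus $P(Y)$ depends only on $W_v$ provided that
\begin{align}
(1-\chi_{i,x_i})\,b_{n,x}=0\qquad\text{for all }i,n,x.\label{quad2}
\end{align}
The prescribed queries satisfy \eqref{quad2}, by \eqref{align}. Together, \eqref{quad1} and \eqref{quad2} are equations $\phi(\omega)=0$ of degree at most two in $\omega=(\omega_1,\ldots,\omega_N,b)$.

Fix distinct nonzero $\tau_1,\tau_2,\tau_3\in\F$. Choose $\lambda_1,\lambda_2,\lambda_3$ so that $\sum_i\lambda_i\pi(\tau_i)=\pi(0)$ for all polynomials $\pi$ of degree at most two. The user draws a uniform vector $\xi$ and appends $\sigma_i=\omega+\tau_i\xi$ to the query of server $i$, for $i=1,2,3$. Each $\sigma_i$ is uniform and independent of the rest of that query, so attribute privacy is preserved.

\subsubsection{Answer Generation} A server replaces a query of the wrong format by a fixed default. Consider the following tests on the received values:
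\begin{enumerate}
\item $(\tau_2-\tau_3)\sigma_1+(\tau_3-\tau_1)\sigma_2+(\tau_1-\tau_2)\sigma_3=0$;
\item for each $n$, the $n$th block of $\sum_i\lambda_i\sigma_i$ equals $\omega_n$;
\item $\sum_i\lambda_i\phi(\sigma_i)=0$ for each of the equations $\phi$.
\end{enumerate}
The prescribed queries pass all the tests. Conversely, if the first test holds, then $\sigma_i=\omega'+\tau_i\xi'$ for some $\omega'$ and $\xi'$. The second then says that $\omega'$ has the true blocks $\omega_n$, and the third says that $\phi(\omega')=0$ for all $\phi$. So if all the tests hold, the true coefficients satisfy \eqref{quad2}.

Split the tests into scalar equations, indexed by $e$. Each has the form $\sum_nf_{n,e}=0$, where server $n$ can compute $f_{n,e}$ from $v_n$ and its own query. The servers share independent uniform vectors $\theta_e\in\F^N$, and server $n$ returns
\begin{align}
A_n=(Y_n,0)+\tilde Z_n+\iota_n\Big(\sum_ef_{n,e}\,\theta_e\Big).
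\end{align}
Given $\cW$ and the $\theta_e$, the tuple $A$ is uniform on the coset of $\ker\tilde P$ determined by
\begin{align}
\tilde P(A)=P(Y)+\sum_e\Big(\sum_nf_{n,e}\Big)\theta_e.
\end{align}
If some test fails, this vector is uniform for every $\cW$. Otherwise it equals $P(Y)$ and depends only on $W_v$. The scheme is therefore robust, and a user who follows the protocol decodes as before. Each of the $N$ servers sends $(2K-1)+(N-2)$ symbols for a message of $N$ symbols. The rate is $\frac{1}{N+2K-3}$, which proves Theorem~\ref{thm3}.

\section{The $(2,K)$ and $(3,2)$ DAPAC Systems}\label{sec:small}
For these two systems we use database secrecy in the converse. By \eqref{single}, $L=\sum_{n\geq2}I(W_v;A_n\mid A_{<n},U)$. Bound the $n$th term by $H(A_n\mid Q_n)-H(A_n\mid U,\cS,W_{\cH_1\cup\cdots\cup\cH_{n-1}})$ and average over $\Gamma$ as in Lemma~\ref{lem1}. This gives
\begin{align}
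L\leq\sum_{n=2}^N\Big[\frac{dL}{N}-\beta_K(N-n)\Big].\label{sec}
\end{align}

\subsection{Two Attributes}
For $N=2$, we have $\epsilon_k=\alpha_k-\alpha_{k-1}$. Then \eqref{base} and \eqref{upper} give $\alpha_k\geq kL/2$. By \eqref{sec}, $dL\geq2L+2\alpha_{K-1}\geq(K+1)L$.

For a matching scheme, the servers share independent uniform keys $s_1,\ldots,s_K$ of length $L$. Server 1 sends $W_{(v_1,k)}+s_k$ for all $k$, and server 2 sends $s_{v_2}$. No queries are needed. Hence $C(2,K)=\frac{1}{K+1}$.

\subsection{Three Binary Attributes}
Let $\beta=\beta_2(1)$ be the $a$-value of an edge of $[2]^2$. For the staircase \eqref{stair} with $k=2$, the set $X_1$ is a point, $X_2$ is an edge, and $X_3$ consists of two edges with a common point. By submodularity, $a(X_3)\leq2\beta-\alpha_1$. Lemma~\ref{lem1} therefore gives $L\leq3\beta-2\alpha_1$. Combining this with \eqref{sec} and \eqref{base},
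\begin{align}
\frac{2dL}{3}\geq L+\beta+\alpha_1\geq\frac{4L+5\alpha_1}{3}\geq\frac{17L}{9}.
\end{align}
Thus $d\geq\frac{17}{6}$.

For a matching scheme, split each message into two blocks $W_x^{(1)},W_x^{(2)}\in\F^3$. For each block $i$ independently, the user draws a uniform ordered basis $(h^1_v,h^2_v,h^3_v)$ of $\F^3$. For each $x\neq v$, it draws one uniform nonzero vector and uses it as $h^n_x$ for all $n$. Server $i$ forms its four symbols $y_x=\langle h^i_x,W^{(i)}_x\rangle$. Each server $n\neq i$ forms two sums of its own four inner products, grouped by the value of $x_i$. In addition, server 3 has one coordinate $z$, equal to zero before masking. There are $17$ coordinates in all.

For each $i$, the user applies three linear functionals. One is $y_v-z$. For each $n\neq i$, another is the sum of server $n$ with $x_i=v_i$, minus $y_x$, where $\cH_i\cap\cH_n=\{v,x\}$. They yield $\langle h^n_v,W^{(i)}_v\rangle$ for $n=1,2,3$, and hence the block. Let $P:\F^{17}\to\F^6$ collect the six functionals.

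No nonzero combination of them involves only one server. Indeed, each of the four functionals without $z$ uses two coordinates, at different servers, that no other functional uses. A nonzero combination of the remaining two involves at least two of the three servers. It follows that $\ker P$, which has dimension $11$, projects onto the coordinates of each server.

The user draws a uniform $17\times11$ matrix $M$ whose columns are a basis of $\ker P$, independently of the coefficients. It sends each server the rows that belong to that server's coordinates. These rows form a uniform matrix of full row rank for every $v$, so attribute privacy holds. The servers share a uniform $s\in\F^{11}$ and add the corresponding entries of $Ms$ to their coordinates. The mask is uniform on $\ker P$, so the user learns $W_v$ and nothing else. Six symbols are retrieved from $17$. Hence $C(3,2)=\frac{6}{17}$, which completes the proof of Theorem~\ref{thm1}.

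\end{document}
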